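# ON THE PRIORS FOR WHICH BAYES SUBSET SELECTION RULES ARE MONOTONE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary.

Suppose that $k$ populations have unknown real parameters $\theta_1,\dots,\theta_k$, large values being good, and that independent samples have been reduced to real sufficient statistics $X_1,\dots,X_k$. A subset selection rule assigns to each $x\in\mathbb R^k$ a non-empty set $S(x)\subseteq\{1,\dots,k\}$. It is *monotone* if a selected population stays selected when its own statistic is raised and those of its competitors are lowered. Gupta and Nagel (1971) call such rules "just". A Bayes rule is determined by the loss and by the prior $\tau$ of $\Theta=(\Theta_1,\dots,\Theta_k)$, so its monotonicity is a property of these two.

Bayes subset selection under additive loss goes back to Deely and Gupta (1968). For every exchangeable prior and a broad class of losses, the Bayes rule can be taken to select the populations with the largest statistics; see Goel and Rubin (1977), and Eaton (1967) for the method. Monotonicity compares different samples and is more delicate. Gupta and Hsu (1977) obtained it for independent priors and one particular loss.

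Miescke (1978) proved two more general results. By his Theorem 3, independent priors give monotone rules for all monotone additive losses. By his Theorem 6, for normal observations the exchangeable normal priors used by Chernoff and Yahav (1977) do so for a class of translation-invariant losses which contains the linear loss. The two proofs are unrelated, and we know of no converse to either result. We therefore ask: *which exchangeable priors make the Bayes rules monotone?*

In Section 2 we find a further class of such priors. They are carried by $\{a,b\}^k$ for two numbers $a<b$, and the number of coordinates equal to $b$ is ultra log-concave. In Section 3 we prove three converses for $k\ge3$ normal populations.

* If, for **one** sample size, all permutation-invariant monotone additive losses have monotone Bayes rules, then the prior is i.i.d. or belongs to this two-point class. Nothing but exchangeability is assumed (Theorem 2).
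* If only translation-invariant losses are admitted, but all sample sizes, then a prior with a smooth positive density must be i.i.d., or have normal contrasts independent of $\bar\Theta$. Up to the law of $\bar\Theta$, Miescke's two classes are thus the only ones (Theorem 3).
* If the variance component of his normal prior is given any non-degenerate distribution, monotonicity fails already for a linear loss, whatever the sample size (Theorem 4).

The appendix contains two analytic lemmas. The first, proved by the method of Hardy (1933), turns the inequalities implied by monotonicity into exact independence relations.

## 2. Additive Loss Functions and Monotone Rules.

In this section $X_i$ has density $f_{\theta_i}$, where $\{f_\theta\}_{\theta\in\mathbb R}$ is a family of positive densities with non-decreasing likelihood ratios (an "MLR family"). All priors are proper and exchangeable. Losses are assumed to be integrable under the prior and the posteriors.

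**Definition 1.** An additive loss $L(\theta,s)=\sum_{i\in s}\ell_i(\theta)$ is *regular* if
$$\ell_i(\theta)=\ell\big(\theta_i;(\theta_l)_{l\ne i}\big),$$
where $\ell$ is non-increasing in its first argument, and symmetric and non-decreasing in the others. It is *translation-invariant* if $\ell_i(\theta+c\mathbf 1)=\ell_i(\theta)$ for all $c$, where $\mathbf 1=(1,\dots,1)'$.

Regularity is Miescke's condition (2.3). Interchanging two coordinates shows that $\ell_i(\theta)\ge\ell_m(\theta)$ if $\theta_i\le\theta_m$. The *linear loss* $\ell_i(\theta)=\max_l\theta_l-\theta_i-\varepsilon$, $\varepsilon>0$, is regular and translation-invariant.

**Definition 2.** A rule is *ordered* if $i\in S(x)$ and $x_i<x_m$ imply $m\in S(x)$. It is *monotone* if $i\in S(x)$, $x_i'\ge x_i$ and $x_j'\le x_j$ for all $j\ne i$ imply $i\in S(x')$.

We write $P_x$, $E_x$, $\operatorname{Cov}_x$ for posterior quantities and put $g_i(x)=E_x\ell_i(\Theta)$. A rule is Bayes if and only if, for almost every $x$, the set $S(x)$ minimizes $\sum_{i\in s}g_i(x)$ over non-empty $s$.

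**Lemma 1.** *Let the loss be regular. If each $g_i$ is non-increasing in $x_i$ and non-decreasing in the other coordinates, then there is an ordered and monotone Bayes rule.*

**Proof:** Pair $\theta$ with the vector in which $\theta_i$ and $\theta_m$ are interchanged. This standard device gives, with a normalizing factor $c(x)>0$,
$$g_i(x)-g_m(x)=c(x)\int_{\{\theta_i<\theta_m\}}(\ell_i-\ell_m)\big[f_{\theta_i}(x_i)f_{\theta_m}(x_m)-f_{\theta_i}(x_m)f_{\theta_m}(x_i)\big]\prod_{l\ne i,m}f_{\theta_l}(x_l)\,d\tau. \tag{2.1}$$
Hence $g_i(x)\ge g_m(x)$ if $x_i\le x_m$. Let $i^*(x)$ be the first index at which $x$ is maximal. Then $\{i:g_i(x)<0\}\cup\{i^*(x)\}$ is Bayes and ordered, and by the hypothesis it is monotone. ∎

We call a non-negative sequence $(w_m)$ *log-concave* if $w_m^2\ge w_{m-1}w_{m+1}$ and no zero lies between two positive terms. Finite sequences are extended by zeros. Such a sequence satisfies
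$$w_uw_{v+1}\le w_{u+1}w_v\qquad(u<v). \tag{2.2}$$

**Definition 3.** An exchangeable prior is an *ultra log-concave two-point prior* if it is carried by $\{a,b\}^k$ for some $a<b$ and, with $N=\#\{i:\Theta_i=b\}$, the sequence $w_m=\tau(N=m)/\binom km$ is log-concave.

Ultra log-concavity is familiar from the theory of negative dependence; see Pemantle (2000).

**Theorem 1.** *Let $\tau$ be i.i.d. or an ultra log-concave two-point prior. Then for every MLR family and every regular loss there is an ordered and monotone Bayes rule.*

**Proof:** The i.i.d. case is Miescke's: the posterior coordinates are independent, the $l$-th is stochastically increasing in $x_l$, and Lemma 1 applies.

In the two-point case let $Z_l$ be the indicator of $\Theta_l=b$. The posterior law of $Z$ is proportional to
$$w_{z_1+\dots+z_k}\prod_l\lambda_l^{z_l}, \tag{2.3}$$
where $\lambda_l=f_b(x_l)/f_a(x_l)$ is non-decreasing in $x_l$. Order the lattice $\{0,1\}\times\{0,\dots,k-1\}$ by letting $(z,m)\preceq(z',m')$ mean $z\ge z'$ and $m\le m'$. Then $\ell_i=h(Z_i,\sum_{l\ne i}Z_l)$ with $h$ non-decreasing on this lattice.

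We use Holley's (1974) inequality, in the form allowing zero weights which follows from Ahlswede and Daykin (1978). It states that if $\mu_0,\mu_1\ge0$ satisfy
$$\mu_1(\xi)\mu_0(\eta)\le\mu_1(\xi\vee\eta)\mu_0(\xi\wedge\eta) \tag{2.4}$$
on a finite distributive lattice, then $\sum h\mu_0\sum\mu_1\le\sum h\mu_1\sum\mu_0$ for non-decreasing $h$. Consequently the mean of $h$ under the weights $\mu_0+\lambda\mu_1$ is non-decreasing in $\lambda>0$.

Let $j\ne i$, and let $e_m$ be the elementary symmetric functions of $(\lambda_l)_{l\ne i,j}$. They form a log-concave sequence by Newton's inequalities. Now $g_i$ is the mean of $h$ under $\mu_0+\lambda_j\mu_1$, where
$$\mu_0(z,m)=\lambda_i^zw_{m+z}e_m,\qquad \mu_1(z,m)=\lambda_i^zw_{m+z}e_{m-1}.$$
Condition (2.4) holds factor by factor. The powers of $\lambda_i$ on both sides agree. The factors $w$ agree unless the two points are $(0,u)$ and $(1,v)$ with $u<v$, and then (2.2) applies. The factors $e$ agree unless $\xi=(z,m)$ and $\eta=(z',m')$ with $m<m'$, and then $e_{m-1}e_{m'}\le e_{m'-1}e_m$. So $g_i$ is non-decreasing in $\lambda_j$.

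Next let $\tilde e_m$ be the elementary symmetric functions of $(\lambda_l)_{l\ne i}$. Then $g_i$ is also the mean of $h$ under $\mu_0+\lambda_i^{-1}\mu_1$, where now
$$\mu_0(z,m)=z\,w_{m+1}\tilde e_m,\qquad\mu_1(z,m)=(1-z)\,w_m\tilde e_m.$$
Again (2.4) follows from (2.2), so $g_i$ is non-increasing in $\lambda_i$. Lemma 1 finishes the proof. ∎

**Example 1.** The choice $N\equiv1$ gives the slippage priors, for which see Studden (1967). Theorem 1 also covers every fixed $N$, every hypergeometric $N$, and every binomial $N$ conditioned to lie in an interval.

## 3. The Normal Model.

From now on $k\ge3$ and
$$X\mid\Theta=\theta\ \sim\ N(\theta,qI),\qquad q=\sigma^2/n, \tag{3.1}$$
with $\sigma^2$ known. The functions $g_i$ are then smooth, and
$$\partial_jg_i(x)=q^{-1}\operatorname{Cov}_x(\ell_i,\Theta_j).$$
An ordered rule selects the leading population regardless of its posterior loss. For this reason the following converse of Lemma 1 concerns only the other populations.

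**Lemma 2.** *Let $(\ell_i)$ be regular, and suppose that $(\ell_i-c)$ has a monotone Bayes rule for every real $c$. Then*
$$\partial_jg_i(x)\ge0\quad\text{whenever } j\ne i\text{ and }x_i\le\max_{m\ne i}x_m. \tag{3.2}$$
*If $\ell_i\ge0$, only the constants $c>0$ are needed.*

**Proof:** The bracket in (2.1) is now positive for $x_i<x_m$. By exchangeability there are two cases: either $\ell_1=\dots=\ell_k$ almost surely, or $g_i(x)>g_m(x)$ whenever $x_i<x_m$.

If (3.2) fails, then by continuity it fails at a point with $x_i<x_m$ for some $m$. Let $\mathbf e_j$ be the $j$-th unit vector. There are $\delta>0$, a constant $c$ and a non-empty open set $U\subseteq\{x_i<x_m\}$ such that $g_i>c$ on $U$ and $g_i<c$ on $U+\delta\mathbf e_j$. Here $c>0$ if $\ell_i\ge0$.

Let $S$ be a monotone Bayes rule for $(\ell_i-c)$. Choose $z\in U$ such that $S$ minimizes the posterior loss at both $z$ and $z+\delta\mathbf e_j$. Then $i\in S(z+\delta\mathbf e_j)$, and therefore $i\in S(z)$. Since $g_i(z)>c$, this forces $S(z)=\{i\}$ and $g_i(z)=\min_lg_l(z)$, which is impossible in the second case. In the first case the same argument also puts an index $i'\notin\{i,j\}$ into $S(z)$, again a contradiction. ∎

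**Theorem 2.** *For $k\ge3$ and an exchangeable prior $\tau$ the following are equivalent.*

(i) *For some $n$, every bounded regular loss has a monotone Bayes rule in model (3.1).*

(ii) *For every MLR family, every regular loss has an ordered and monotone Bayes rule.*

(iii) *$\tau$ is i.i.d. or an ultra log-concave two-point prior.*

**Proof:** In view of Theorem 1 we need only show that (i) implies (iii). By a change of scale let $q=1$. Let $\nu$ be the probability measure proportional to $e^{-|\theta|^2/2}\tau(d\theta)$. Then
$$P_x(d\theta)=\frac{e^{x\cdot\theta}\,\nu(d\theta)}{\Lambda(x)},\qquad \Lambda(x)=\int e^{x\cdot\theta}d\nu\le Ce^{|x|^2/2}. \tag{3.3}$$
The density of $\nu$ with respect to $\tau$ is a product of identical factors, and in the two-point case it multiplies $w_m$ by a geometric sequence. So it suffices to prove (iii) for $\nu$. We may assume that $\Theta_1$ is not constant.

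Put $F_i(x)=P_x(\Theta_i>t)$. Apply Lemma 2 to the losses $-1\{\theta_i>t\}$ and $\sum_{l\ne i}1\{\theta_l>t\}$. For all $t$, all $j\ne i$, and $x_i\le\max_{m\ne i}x_m$, we obtain
$$\text{(a)}\ \ \partial_jF_i\le0,\qquad\qquad\text{(b)}\ \ \sum_{l\ne i}\partial_jF_l\ge0. \tag{3.4}$$
One consequence is
$$0<\nu(\theta_1>t)<1\quad\Longrightarrow\quad\nu(\theta_1\le t<\theta_k)>0. \tag{3.5}$$
Otherwise the events $\{\theta_1>t\}$ and $\{\theta_k>t\}$ would agree almost surely. Then $\partial_kF_1=\operatorname{Cov}_x(1\{\Theta_k>t\},\Theta_k)>0$, contrary to (a).

*Step 1: an exact identity.* Let a prime denote the first $k-1$ coordinates. Fix $t$ and $x'$, and let $u=x_k\ge\max(0,x_1,\dots,x_{k-1})$ vary. By (a), the functions $F_1,\dots,F_{k-1}$ are non-increasing in $u$. By (b) with $i=2$, the sum $F_1+F_k$ is therefore non-decreasing.

Thus $P_x(\Theta_1\le t)$ increases to a limit $c_t(x')$ as $u\to\infty$, while $P_x(\Theta_1\le t)+P_x(\Theta_k\le t)$ decreases. It follows that
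$$0\le c_t(x')-P_x(\Theta_1\le t)\le P_x(\Theta_k\le t). \tag{3.6}$$
Define a signed measure on the line by
$$\mu(B)=\int_{\{\theta_k\in B\}}\big(c_t(x')-1\{\theta_1\le t\}\big)e^{x'\cdot\theta'}d\nu .$$
Multiplication of (3.6) by $\Lambda(x)$ gives
$$0\le\int e^{us}\mu(ds)\le \Lambda(x',0)\,e^{ut}$$
for all large $u$. By (3.3), Lemma 3 of the appendix applies, and $\mu$ vanishes on $(t,\infty)$. Hence, for all $t$, all $x'$ and all Borel sets $B\subseteq(t,\infty)$,
$$\int_{\{\theta_k\in B,\ \theta_1\le t\}}e^{x'\cdot\theta'}d\nu=c_t(x')\int_{\{\theta_k\in B\}}e^{x'\cdot\theta'}d\nu. \tag{3.7}$$

*Step 2: independence above the lowest value.* Take $t_0$ with $0<\nu(\theta_1>t_0)<1$ and a Borel set $B\subseteq(t_0,\infty)$. On $\mathbb R^{k-1}$ define
$$\alpha(A)=\nu(\theta'\in A,\ \theta_k>t_0),\qquad\beta(A)=\nu(\theta'\in A,\ \theta_k\in B),$$
and let $\rho(x')=\int e^{x'\cdot\theta'}d\beta\big/\int e^{x'\cdot\theta'}d\alpha$.

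Fix $x_2,\dots,x_{k-1}$. Weight $\alpha$ and $\beta$ by $\exp(\sum_{l=2}^{k-1}x_l\theta_l)$, and call the resulting $\theta_1$-marginals $\alpha^*$ and $\beta^*$. Identity (3.7), used for $B$ and for $(t_0,\infty)$, gives
$$\int_{(-\infty,t]}e^{x_1s}\beta^*(ds)=\rho(x')\int_{(-\infty,t]}e^{x_1s}\alpha^*(ds)\qquad\text{for all }t\le t_0.$$
Therefore $\beta^*=\rho(x')\alpha^*$ on $(-\infty,t_0]$. These measures do not involve $x_1$, and $\alpha^*$ charges this interval by (3.5). So $\rho$ does not depend on $x_1$, and being symmetric, it is constant.

By uniqueness of Laplace transforms, $\beta$ is a multiple of $\alpha$. This says that, under $\nu$ and given $\Theta_k>t_0$, the variable $\Theta_k$ is independent of $\Theta'$.

Let $t_0$ decrease to the lower endpoint $a\ge-\infty$ of the support of $\Theta_1$. The independence then holds given $\Theta_k>a$, and by exchangeability likewise for every coordinate. If there is no atom at $a$, then $\nu$ is i.i.d. and we are done.

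Otherwise put $Z_l=1\{\Theta_l>a\}$, and let $G$ be the law of $\Theta_1$ given $Z_1=1$ under $\nu$. Using the independence one coordinate at a time, we see that, given $Z$, the $\Theta_l$ with $Z_l=1$ are i.i.d. with law $G$. Let $w_m=\nu(Z=z)$ for $\sum z_l=m$. The posterior law of $Z$ is then (2.3), with
$$\lambda_l=\lambda(x_l),\qquad\lambda(u)=\int e^{u(s-a)}G(ds).$$
The function $\lambda$ has a positive derivative and maps $\mathbb R$ onto $(0,\infty)$. Given $Z_l=1$, the posterior law of $\Theta_l$ is $G_{x_l}$, where $G_u(ds)\propto e^{us}G(ds)$.

*Step 3: $(w_m)$ is log-concave.* For $i\ne j$, the covariance $\operatorname{Cov}_x(Z_i,Z_j)$ has the sign of $W_0W_2-W_1^2$, where
$$W_p=\sum_mw_{m+p}\,e_m\big((\lambda_l)_{l\ne i,j}\big).$$
This sign depends on neither $x_i$ nor $x_j$. For $t=a$ we have $\partial_jF_i=(\log\lambda)'(x_j)\operatorname{Cov}_x(Z_i,Z_j)$. So (a) yields
$$W_0W_2\le W_1^2\qquad\text{for all positive }\lambda_l. \tag{3.8}$$

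The equivalence of (3.8) with log-concavity is known from Pemantle (2000), and the direction we need is short. Let $m\ge0$ and $m+2\le m'\le k$. Of the $k-2$ variables $\lambda_l$, send $m$ to infinity (dividing each $W_p$ by their product), send $k-m'$ to zero, and set the remaining $d=m'-m-2$ equal to one. Then $W_p$ becomes $\sum_v\binom dv w_{m+v+p}$.

For $d=0$, inequality (3.8) reads $w_mw_{m+2}\le w_{m+1}^2$. If all terms strictly between $w_m$ and $w_{m'}$ vanish, it reads $w_mw_{m'}\le0$. So $(w_m)$ is log-concave, which proves (iii) when $G$ is a point mass.

*Step 4: if $G$ is not a point mass, then $\nu$ is i.i.d.* Choose $t$ such that $G$ charges both $(a,t)$ and $(t,\infty)$, and write $\bar G_u=G_u((t,\infty))$. Then $\bar G_u>0$, and $\bar G_u\to0$ as $u\to-\infty$. Fix $x'$ with $x_2\le x_1$, so that (b) with $i=2$ and $j=k$ holds for all real $u=x_k$. Put
$$p(u)=P_x(Z_k=1),\qquad\delta_l=P_x(Z_l=1\mid Z_k=0)-P_x(Z_l=1\mid Z_k=1)\quad(l<k).$$
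The $\delta_l$ do not depend on $u$, and they are non-negative by (3.8). Also $p(u)>0$, and $p(u)\to0$ as $u\to-\infty$. Now
$$\sum_{l\ne2}F_l=\text{const}+p(u)\Big[\bar G_u-\sum_{l\ne2,k}\delta_l\bar G_{x_l}\Big].$$
The left side is non-decreasing in $u$ and tends to the constant as $u\to-\infty$. Hence the bracket is non-negative for every $u$. Letting $u\to-\infty$ in the bracket gives $\delta_1=0$.

So equality holds in (3.8) for the pair $(1,k)$. The restriction $x_2\le x_1$ is harmless, since this equality does not involve $x_1$. By symmetry, $\operatorname{Cov}_x(Z_i,Z_j)=0$ for all $x$ and all $i\ne j$.

These covariances are the mixed second derivatives of the logarithm of the generating function of $Z$ in the variables $\log\lambda_l$. The generating function therefore factorizes. So the $Z_l$, and with them the $\Theta_l$, are i.i.d. under $\nu$. ∎

**Corollary 1.** *Let $k\ge3$ and fix $n$. If the marginal of an exchangeable prior has at least three support points, then all regular losses have monotone Bayes rules if and only if the prior is i.i.d. The uniform prior on the permutations of a fixed vector has this property if and only if the vector has at most two distinct entries.*

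**Remark 1.** Theorem 2 is false for $k=2$. Take a negatively correlated exchangeable normal prior. The posterior covariance matrix is constant, and the posterior mean of each $\Theta_i$ increases in $x_i$ and decreases in the other observation. So Lemma 1 applies to every regular loss.

By Corollary 1, Miescke's result for correlated normal priors cannot be extended to all regular losses when $k\ge3$. We next determine how much is gained by admitting only translation-invariant ones.

**Theorem 3.** *Let $k\ge3$, and let the exchangeable prior have a positive density $p\in C^3(\mathbb R^k)$. In model (3.1) the following are equivalent.*

(i) *For infinitely many $n$, every bounded, regular, translation-invariant loss has a monotone Bayes rule.*

(ii) *For every $n$, every regular translation-invariant loss has an ordered and monotone Bayes rule.*

(iii) *The prior is i.i.d., or there are $r>0$ and a function $h$ such that*
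$$p(\theta)=h(\bar\theta)\exp\Big(-\frac1{2r}\sum_l(\theta_l-\bar\theta)^2\Big),\qquad\bar\theta=\frac1k\sum_l\theta_l. \tag{3.9}$$

**Proof:** Under (3.9) the posterior density factorizes into a function of $\bar\theta$ and a function of the contrasts $\theta-\bar\theta\mathbf 1$. The contrasts are distributed like those of
$$Bx+(qB)^{1/2}V,\qquad B=\frac r{q+r},\quad V\sim N(0,I). \tag{3.10}$$
Thus $g_i(x)=E\ell_i(Bx+(qB)^{1/2}V)$, as in Miescke's Theorems 5 and 6, and Lemma 1 applies. With Theorem 1 this shows that (iii) implies (ii). It remains to derive (iii) from (i).

Fix distinct $i,j,l$ and put $D=\partial_j(\partial_l-\partial_i)$. Let $x^0$ have distinct coordinates, the largest being neither $x^0_i$ nor $x_l^0$. Let $\eta$ be half the smallest distance between its coordinates, and put $d=x_l^0-x_i^0$. Consider the loss
$$\ell_m(\theta)=\sum_{v\ne m}\chi(\theta_v-\theta_m),\qquad\chi(s)=\min\{d+\eta,\ \max\{d-\eta,\ s\}\}.$$
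It is bounded, regular and translation-invariant. The difference $\ell_i(\theta)-(\theta_l-\theta_i)$ grows at most linearly, and is constant on a ball around $x^0$, of radius $2\delta$ say.

Let $\varphi_q$ be the $N(0,qI)$ density and $p_q=p*\varphi_q$. Uniformly for $|x-x^0|\le\delta$, as $q\to0$,
$$E_x\big[(1+|\Theta|)^2;\ |\Theta-x|>\delta\big]\le p_q(x)^{-1}\sup_{|z|>\delta}(1+|x|+|z|)^2\varphi_q(z)=O(e^{-c/q})$$
for some $c>0$. For the sample sizes in (i), Lemma 2 therefore gives
$$\operatorname{Cov}_x(\Theta_l-\Theta_i,\Theta_j)\ge-O(e^{-c/q}).$$
The roles of $i$ and $l$ can be interchanged, and this covariance equals $q^2D\log p_q(x)$. Hence, along these sample sizes,
$$D\log p_q=o(q)\quad\text{uniformly near }x^0. \tag{3.11}$$

Put $\psi=\log p$. Taylor's formula, with the same tail bound, gives $p_q=p+\frac q2\Delta p+o(q)$ uniformly on compact sets. Thus
$$\log p_q=\psi+\frac q2\big(\Delta\psi+|\nabla\psi|^2\big)+o(q). \tag{3.12}$$
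Integrate (3.12) against $D\phi$, where $\phi$ is a test function supported near $x^0$, and compare with (3.11). We find that $D\psi=0$ and $D(\Delta\psi+|\nabla\psi|^2)=0$ near $x^0$ in the sense of distributions. Since $D$ commutes with $\Delta$,
$$D\psi=0\quad\text{and}\quad D|\nabla\psi|^2=0$$
near $x^0$.

Both functions are continuous. So they vanish wherever the maximum of the coordinates is attained at an index other than $i$ and $l$. By Lemma 4 of the appendix, either $p$ is a product of identical factors, or $\psi(\theta)=c|\theta|^2+g(\sum_m\theta_m)$. In the latter case integrability over the contrasts forces $c<0$, which gives (3.9). ∎

**Example 2.** In contrast to Theorem 2, one sample size does not suffice here. Fix $q$ and let
$$p(\theta)\propto e^{|\theta|^2/2q}\Big[\prod_le^{-(\theta_l-1)^4}+\prod_le^{-(\theta_l+1)^4}\Big].$$
For this $q$ the posterior is a mixture of the laws of $\xi+\mathbf 1$ and $\xi-\mathbf 1$, where the $\xi_l$ are independent with densities proportional to $\exp(x_ls/q-s^4)$. So Lemma 1 applies to every regular translation-invariant loss.

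However, $\log p$ is a sum of functions of single coordinates plus $\log\cosh\big(4\sum_l(\theta_l^3+\theta_l)\big)$. Its mixed second derivatives are not all equal, so (iii) fails.

For the linear loss alone we do not have a classification of all priors. We can, however, settle the usual hierarchical extension of the normal prior, in which the variance component is unknown.

**Theorem 4.** *Let $k\ge3$, $n$, $m\in\mathbb R$ and $v\ge0$ be fixed. Let $R\ge0$ be random with $ER^{1/2}<\infty$, and let*
$$\Theta\mid R=r\ \sim\ N(m\mathbf 1,\ rI+v\mathbf 1\mathbf 1').$$
*Then the linear loss has a monotone Bayes rule for every $\varepsilon>0$ if and only if $R$ is constant.*

**Proof:** We may take $m=0$. Given $R$, the posterior contrasts are those of (3.10) with $B=R/(q+R)$. For constant $R$ the assertion follows from Lemma 1.

Let $R$ be non-constant. For $\ell_1=\max_l\theta_l-\theta_1$ we have $g_1(x)=E_x\Gamma(B,x)$, where
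$$\Gamma(b,x)=E\max_l\big\{b(x_l-x_1)+(qb)^{1/2}V_l\big\}.$$
By Lemma 2 it suffices to show that $\partial_kg_1(x)<0$ at $x=(s,\dots,s,-(k-1)s)$ for large $s$.

Given $R$, the law of $X$ is $N(0,(q+R)I+v\mathbf 1\mathbf 1')$. Let $\Pi$ be the posterior law of $B$ at the origin. It is not degenerate. Since the coordinates of $x$ sum to zero, the posterior law of $B$ at $x$ is
$$M^{-1}e^{\omega b}\,\Pi(db),\qquad\omega=\frac{|x|^2}{2q}=\frac{k(k-1)s^2}{2q},$$
with a normalizing constant $M$. For the same reason, the derivative in $x_k$ of the log-density of $X$ given $R$ equals $-(1-B)x_k/q$.

Put $H(z)=E\max\{V_1,\dots,V_{k-1},V_k-z\}$, and let $Q(z)=-H'(z)$ be the probability that the last entry is the largest. With $z_b=ks(b/q)^{1/2}$ we have $\Gamma(b,x)=(qb)^{1/2}H(z_b)$ and
$$\partial_kg_1(x)=E_x\big[B\,Q(z_B)\big]-\frac{(k-1)s}q\operatorname{Cov}_x\big(B,\Gamma(B,x)\big). \tag{3.13}$$

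Comparing $V_k-z$ with the average of $V_1,\dots,V_{k-1}$ gives $Q(z)\le\exp(-(k-1)z^2/2k)$ for $z\ge0$. Thus $Q(z_b)\le e^{-\omega b}$, and the first term in (3.13) is at most $1/M$.

Comparing $V_k-z$ with $V_1$ gives $zQ(z)\le\frac z2e^{-z^2/4}\le(2e)^{-1/2}$. Also $H(z)\ge E\max(V_1,V_2)=\pi^{-1/2}$. Hence, for $0<b<1$,
$$\frac{\partial\Gamma}{\partial b}=\frac12\Big(\frac qb\Big)^{1/2}\big[H(z_b)-z_bQ(z_b)\big]\ge\kappa q^{1/2},\qquad\kappa=\frac{\pi^{-1/2}-(2e)^{-1/2}}2>0.$$
The covariance in (3.13) is therefore at least $\kappa q^{1/2}\operatorname{Var}_xB$. Moreover
$$\operatorname{Var}_xB=M^{-1}\min_c\int(b-c)^2e^{\omega b}\,\Pi(db)\ge M^{-1}\operatorname{Var}_\Pi B.$$
Altogether
$$M\,\partial_kg_1(x)\le1-\kappa(k-1)\,s\,q^{-1/2}\operatorname{Var}_\Pi B,$$
which is negative for large $s$. ∎

**Remark 2.** The proof shows how the failure arises. Lowering the worst observation is evidence for a larger variance component. This raises the posterior regret of the populations near the top, and one of them can be dropped from the subset as a result.

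## Appendix: A Support Theorem and a System of Differential Equations.

We use the Phragmén–Lindelöf theorem in the following form (Titchmarsh (1939), §5.61). If an entire function of order at most 2 is bounded by $C$ on the edges of a sector of opening less than $\pi/2$, then it is bounded by $C$ in the sector. The passage to a full quadrant in the next proof is the device of Hardy (1933).

**Lemma 3.** *Let $\mu$ be a finite signed measure on $\mathbb R$ with $\int e^{us}|\mu|(ds)\le Ce^{Ku^2}$ for all $u\ge0$, where $C,K>0$. If $\int e^{us}\mu(ds)=O(e^{ut})$ as $u\to\infty$, then $\mu$ vanishes on $(t,\infty)$.*

**Proof:** After a translation and a change of constants we may take $t=0$. The part of $\mu$ on $(-\infty,0]$ has a bounded transform for $u\ge0$, so we may discard it.

Then $f(z)=\int e^{zs}\mu(ds)$ is entire. After enlarging $C$, it is bounded by $C$ on the closed left half-plane and on the positive real axis, and $|f(u+iv)|\le Ce^{Ku^2}$ everywhere.

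For $\epsilon>0$ put $f_\epsilon(z)=f(z)e^{i\epsilon z^2}$, so that
$$|f_\epsilon(u+iv)|=|f(u+iv)|\,e^{-2\epsilon uv}.$$
In the first quadrant this is at most $C$ on and above the ray $v=Ku/2\epsilon$. It is also at most $C$ on the real axis. By the Phragmén–Lindelöf theorem the bound holds between these two rays as well.

Letting $\epsilon\to0$ gives $|f|\le C$ in the first quadrant, and by conjugation in the fourth. So $f$ is constant by Liouville's theorem. Since $f(u)\to0$ as $u\to-\infty$, we obtain $f=0$ and hence $\mu=0$. ∎

For distinct $i,j,l$ write $D_{j;l,i}=\partial_j(\partial_l-\partial_i)$, and let $K_m=\{\theta:\theta_m=\max_v\theta_v\}$.

**Lemma 4.** *Let $k\ge3$ and let $\psi\in C^3(\mathbb R^k)$ be symmetric. Suppose that*
$$D_{j;l,i}\,\psi=D_{j;l,i}\,|\nabla\psi|^2=0\quad\text{on }K_m\quad\text{whenever }m\notin\{i,l\}. \tag{A.1}$$
*Then either $\psi(\theta)=\sum_mf(\theta_m)$ for some $f$, or $\psi(\theta)=c|\theta|^2+g(\sum_m\theta_m)$ for some $c$ and $g$.*

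**Proof:** Subscripts on $\psi$ denote derivatives. We first show that $\gamma=D_{j;l,i}\psi$ vanishes on $K_l$ too. Write
$$\gamma=(\psi_{lj}-\psi_{li})+(\psi_{il}-\psi_{ij}).$$
By (A.1) the first bracket vanishes on $K_l$ and the second on $K_i$. Each of these cones is the closure of its interior. Hence
$$\gamma=0\quad\text{and}\quad\nabla\gamma=0\qquad\text{on }K_l\cap K_i. \tag{A.2}$$

The vanishing of the first bracket says that $\psi_l$ is constant on the segments in $K_l$ with direction $\mathbf e_i-\mathbf e_j$. The same then holds for its second derivatives, and in particular for $\partial_l\gamma=D_{j;l,i}\psi_l$. From every interior point of $K_l$ such a segment leads to $K_l\cap K_i$. So (A.2) gives $\partial_l\gamma=0$ on $K_l$.

Now lower $\theta_l$ until it meets the largest of the other coordinates. This does not change $\gamma$, and we arrive in $K_l\cap K_m$ for some $m\ne l$. There $\gamma=0$, by (A.2) if $m=i$ and by (A.1) otherwise. So $\gamma=0$ on $K_l$. Interchanging $i$ and $l$ covers $K_i$, and thus $\gamma=0$ everywhere.

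All mixed second derivatives of $\psi$ therefore equal one function $\alpha$. Since $(\partial_l-\partial_i)\alpha=\partial_l\gamma=0$, we have $\alpha=g''(\sum_m\theta_m)$ for some $g\in C^3$. The function $\psi-g(\sum_m\theta_m)$ is symmetric and its mixed second derivatives vanish. Hence
$$\psi(\theta)=\sum_mf(\theta_m)+g\Big(\sum_m\theta_m\Big).$$
The second equation in (A.1) now reads
$$g''\Big(\sum_m\theta_m\Big)\big[f''(\theta_l)-f''(\theta_i)\big]=0\qquad\text{on }K_j. \tag{A.3}$$

If $g''\equiv0$, then $g$ can be absorbed into $f$. Otherwise let $g''(s_0)\ne0$. Given $u$, put $\theta_l=u$, $\theta_i=v$, $\theta_j=s_0-u-v$, and set any remaining coordinates equal to zero. For all sufficiently negative $v$ this point lies in $K_j$, so that $f''(u)=f''(v)$ by (A.3). Thus $f''$ is constant, and the linear part of $f$ can be absorbed into $g$. ∎
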